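\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathcal{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Partial Relay Cooperation with Unknown Arrival Rates: Memory and Busy-Period Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A relay that shares a slotted ALOHA collision channel with a source can enlarge the stable throughput region by regulating how much of the source's traffic it accepts. The best acceptance probability, however, depends on the arrival rates. We study flow controllers that know the channel and access probabilities and see both queue lengths, but do not know the Bernoulli arrival rates. What they can achieve depends on three explicit inequalities. If one of them fails, a memoryless rule gives exponentially tailed busy periods throughout the region. If all three hold, a memoryless rule still stabilizes the whole region, and two bits of memory give mean backlog $O(1/(1-\rho))$ at load $\rho$. In that case, however, no controller with finite memory gives exponential tails throughout the region, although one with unbounded counters does. On suitable segments of arrival rates inside the region, the best worst-case tail bound that finite memory can guarantee is $\exp(-\Theta(t/\log^2 t))$.
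\end{abstract}

\section{Introduction}\label{sec:intro}

In network-level cooperation, a relay takes over packets that it has overheard and that the destination has missed \cite{Sadek}. Under random access this help has a cost, because a relay with a nonempty queue collides with the source. The two queues interact, and their stability is usually studied through dominant systems \cite{Rao}.

Pappas, Jeon, Yuan, Traganitis and Ephremides \cite{Pappas} gave the relay a flow controller that accepts each such packet with a fixed probability $p$. They determined the stability region $\R(p)$ and the union $\R$ of these regions over $p$. Different points of $\R$ may need different values of $p$, so their controller must be tuned to the arrival rates. We ask whether a single controller can serve all of $\R$ as well as a tuned one, and how much it has to remember.

In scheduled networks the answer is classical. Backpressure needs neither the arrival rates nor memory \cite{TE}, and for bounded arrivals its drift yields exponential tails \cite{Hajek}. A flow controller cannot silence either node, and $\R$ need not be convex, so that theory does not apply directly.

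Several lines of work are related. Queue-aware transmission and shortest-queue routing for random access relays are analyzed in \cite{DP,Saxena}. The assignment of traffic to interfering servers is studied in \cite{BHP,Jonckheere}, and learning of unknown service rates in \cite{Stahlbuhk}. Two results are closest to ours. Gamarnik and Meyn \cite{GM} construct one particular policy for the Rybko--Stolyar network that is stable but not exponentially ergodic. Xu and Zhong \cite{XZ} show that finite memory loses capacity when the queues are observed through a noisy channel. The obstruction found here applies to every finite-memory controller, even though the queue lengths are observed exactly. Bounds for finite-memory hypothesis testing \cite{HC} do not give it, since a controller can store information in the queues themselves.

\subsection{Contributions}
We identify an explicit set of network parameters, which we call \emph{split}. In a split network, two edges of $\R$ meet at a re-entrant corner, and one requires no cooperation while the other requires full cooperation. For every channel, the network is split once both access probabilities are close enough to one.

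Our main result is that a finite-memory controller with exponentially tailed busy periods throughout $\R$ exists if and only if the network is not split. On segments of arrival rates passing just below the corner, we show that the best guaranteed tail exponent has order $t/\log^2t$.

We also construct three controllers that work on all of $\R$ in a split network. A memoryless one is stable. One with two bits has mean backlog $O(1/(1-\rho))$. One with unbounded counters has exponential tails.

\subsection{Organization}
Section~\ref{sec:model} sets up the model and Section~\ref{sec:main} states the results. Sections~\ref{sec:p1}--\ref{sec:p4} contain the proofs. Section~\ref{sec:num} gives an example, and Section~\ref{sec:conc} concludes.

\section{System Model}\label{sec:model}

The network is that of \cite{Pappas}. A source and a relay have queues $Q_1$ and $Q_2$, and $N=Q_1+Q_2$ is the \emph{backlog}. In each slot, node $i$ transmits independently with probability $q_i\in(0,1)$ if $Q_i>0$. Simultaneous transmissions fail. A lone transmission of node $i$ reaches the destination with probability $p_{i3}$, where $0<p_{13}<p_{23}\le1$.

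A lone source packet that misses the destination is overheard by the relay with probability $p_{12}>0$. If the controller accepts it, the packet moves to the relay's queue. Otherwise it stays at the source. Independent Bernoulli arrivals with rates $\lambda=(\lambda_1,\lambda_2)\in(0,1)^2$ join at the end of the slot.

\begin{definition}
A controller with $M$ \emph{memory states} accepts with a probability that depends on $Q=(Q_1,Q_2)$ and on its memory state. After each slot it draws a new memory state from a law that depends on $Q$, the old memory state, and the events of the slot. These rules may use the $q_i$ and $p_{ij}$, but not $\lambda$ or the time. The controller is \emph{memoryless} if $M=1$.
\end{definition}

\subsection{Stability Criteria}
The network starts empty, with a fixed memory state. The \emph{busy period} is $\tau=\min\{t\ge1:N(t)=0\}$. The network is \emph{stable} if $\E_\lambda\tau<\infty$. We say that $\tau$ has an \emph{exponential tail} if $\E_\lambda e^{s\tau}<\infty$ for some $s>0$. For a memoryless controller these two properties are positive recurrence and geometric ergodicity \cite{MT}. The \emph{mean backlog} is $\bar N=\limsup_t t^{-1}\sum_{k<t}\E_\lambda N(k)$.

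\subsection{Drifts and the Region}
Put
\begin{gather*}
\alpha=q_1(1-q_2)p_{13},\qquad \beta=q_2(1-q_1)p_{23},\\
\gamma=q_1(1-q_2)(1-p_{13})p_{12},\\
g_1=q_2[q_1p_{13}-(1-q_1)p_{23}],\\
g_2=q_1[q_2p_{23}-(1-q_2)p_{13}],\\
r_1(p)=\beta+\frac{q_2\gamma p}{1-q_2},\qquad r_2(p)=\alpha+\gamma p,
\end{gather*}
and $\kappa_i(p)=1+g_i/r_i(p)>0$.

Suppose the current acceptance probability is $p$. In the \emph{interior} $\{Q_1,Q_2>0\}$, the drift (expected one-slot change) of $Q$ is
\begin{equation}\label{eq:drift}
(\lambda_1-\alpha-\gamma p,\ \lambda_2-\beta+\gamma p).
\end{equation}
There $N$ moves as a random walk with mean step
\[
\sigma=\lambda_1+\lambda_2-\alpha-\beta,
\]
whatever the controller does. \emph{Axis $i$} is the set of states in which only queue $i$ is nonempty. On axes 1 and 2, the drift \eqref{eq:drift} gains the respective terms
\begin{equation}\label{eq:refl}
r_1(p)\,(-\kappa_1(p),1),\qquad r_2(p)\,(1,-\kappa_2(p)).
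\end{equation}

Define $W_1=Q_1+\kappa_1(p)Q_2$ and $W_2=\kappa_2(p)Q_1+Q_2$. Whenever $Q_i>0$, the drift of $W_i$ is $\theta_i(p)$, where
\begin{equation}\label{eq:theta}
\begin{aligned}
\theta_1(p)&=\lambda_1+\kappa_1(p)\,[\lambda_2-(1-q_1)p_{23}],\\
\theta_2(p)&=\kappa_2(p)\lambda_1+\lambda_2-q_2p_{23}.
\end{aligned}
\end{equation}
The number $\kappa_1(p)\kappa_2(p)-1$ has the sign of $q_1+q_2-1$. So if $q_1+q_2>1$, then \eqref{eq:refl} shows that $W_i$ has drift at most $\theta_i(p)$ at every nonzero state.

In this notation, the region of \cite[Theorem III.1]{Pappas} is
\[
\R(p)=\begin{cases}
\{\theta_1(p)<0\}\cap\{\theta_2(p)<0\},&q_1+q_2\le1,\\
\{\theta_1(p)<0\}\cup\{\theta_2(p)<0\},&q_1+q_2>1.
\end{cases}
\]
Our target is $\R=\bigcup_{p\in[0,1]}\R(p)$. The \emph{load} of $\lambda\in\R$ is $\rho=\inf\{r>0:\lambda/r\in\R\}<1$.

\subsection{Two Standard Tools}
The letters $c$ and $C$ denote positive constants that may change from line to line.

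\emph{Steering.} Under any controller, each unit step of $Q$ within the quadrant has probability at least $c$. It suffices to have one arrival and no transmission, or one delivery and no arrival. A prescribed path of $k$ such steps therefore has probability at least $e^{-Ck}$.

\emph{Drift bound.} Suppose $Y$ has bounded increments and drift at most $-d<0$ until a stopping time. Then $\exp(h[Y(k)+dk/2])$, stopped at that time, is a supermartingale for $0<h\le cd$. In particular, suppose $Y\ge0$ has such a drift above a fixed level. Started below that level, $Y$ has exponentially tailed return times, and $Y(k)$ has an exponential tail uniformly in $k$ \cite{Hajek}.

\section{Main Results}\label{sec:main}

\begin{definition}
The network is \emph{split} if
\begin{equation}\label{eq:split}
\begin{gathered}
q_1>\frac{p_{23}}{p_{13}+p_{23}},\qquad q_2>\frac{p_{13}}{p_{13}+p_{23}},\\
\kappa_2(1)\,q_1p_{13}>q_2p_{23}.
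\end{gathered}
\end{equation}
\end{definition}

The first two inequalities say that $g_1,g_2>0$. These two thresholds already appear in \cite{Pappas}.

\begin{theorem}\label{th:regular}
If the network is not split, there is a memoryless controller under which, for every $\lambda\in\R$, the busy period has an exponential tail and $\bar N\le C/(1-\rho)$. The constant $C$ does not depend on $\lambda$.
\end{theorem}

\begin{proof}
See Section~\ref{sec:p1}.
\end{proof}

In a split network, \emph{mode 1} means refusing every packet and \emph{mode 2} means accepting every packet. The symbols $\kappa_1,\theta_1,W_1$ then refer to $p=0$, and $\kappa_2,\theta_2,W_2$ to $p=1$. Section~\ref{sec:p1} shows that $\R=\{\theta_1<0\}\cup\{\theta_2<0\}$, with a re-entrant corner $\lambda^*$ at which $\theta_1=\theta_2=0$.

A \emph{crossing segment} is a closed line segment
\[
\Gamma=[\lambda^a,\lambda^b]\subset\R\cap\{\sigma>0,\ \lambda_1<\alpha+\gamma,\ \lambda_2<\beta\}
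\]
with $\theta_2>0$ at $\lambda^a$ and $\theta_1>0$ at $\lambda^b$. Every neighborhood of $\lambda^*$ contains one.

\begin{theorem}\label{th:lower}
Let $\Gamma$ be a crossing segment of a split network. There is a constant $A$ such that every controller with $M<\infty$ memory states satisfies
\[
\max_{\lambda\in\Gamma}\PP_\lambda(\tau>t)>\exp\left(-\frac{AM^4\,t}{\log^2t}\right)
\]
for infinitely many $t$. Moreover, for every such controller there is a $\lambda\in\Gamma$ at which $\tau$ has no exponential tail.
\end{theorem}

\begin{proof}
See Section~\ref{sec:p2}.
\end{proof}

The order $t/\log^2t$ is attained.

\begin{theorem}\label{th:upper}
For each crossing segment $\Gamma$ of a split network, there are a finite-memory controller and constants $c,C>0$ such that, for all $t\ge2$,
\[
\max_{\lambda\in\Gamma}\PP_\lambda(\tau>t)\le C\exp\left(-\frac{c\,t}{\log^2t}\right).
\]
\end{theorem}

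\begin{proof}
See Section~\ref{sec:p3}.
\end{proof}

The last theorem concerns the whole region.

\begin{theorem}\label{th:whole}
In a split network, there exist:
\begin{itemize}
\item[(a)] a memoryless controller that is stable for every $\lambda\in\R$;
\item[(b)] a controller with four memory states that is stable and has $\bar N\le C/(1-\rho)$ for every $\lambda\in\R$, with $C$ independent of $\lambda$;
\item[(c)] a controller with unbounded counters of slots and arrivals under which $\tau$ has an exponential tail for every $\lambda\in\R$.
\end{itemize}
\end{theorem}

\begin{proof}
See Section~\ref{sec:p4}.
\end{proof}

\begin{remark}
The load is bounded away from one on $\Gamma$, and at each point of $\Gamma$ one of the two fixed modes gives an exponential tail. The loss in Theorem~\ref{th:lower} thus comes only from not knowing $\lambda$. Nonconvexity of $\R$ alone does not cause it, since Theorem~\ref{th:regular} covers nonconvex regions too.
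\end{remark}

\begin{remark}
The order $1/(1-\rho)$ cannot be improved uniformly over $\R$. Under any controller, $Q_2$ dominates a single queue with arrival rate $\lambda_2$ and service probability $q_2p_{23}$. The load of that queue and $\rho$ have the same limit as $\lambda_1\to0$.
\end{remark}

\section{Proof of Theorem \ref{th:regular}}\label{sec:p1}

Both $r_i(p)$ increase with $p$. By \eqref{eq:theta}, the set $\{\theta_1(p)<0\}$ is largest at $p=0$ if $g_1\ge0$, and at $p=1$ if $g_1\le0$. The set $\{\theta_2(p)<0\}$ is largest at $p=1$ if $g_2\ge0$, and at $p=0$ if $g_2\le0$. Hence $\R$ equals $\R(0)$ or $\R(1)$ when $g_1g_2\le0$.

If $g_1,g_2>0$, then $q_1+q_2>1$, and $\R$ is the union of two triangles. The triangle $\{\theta_1(0)<0\}$ has intercepts $q_1p_{13}$ and $(1-q_1)p_{23}$. The triangle $\{\theta_2(1)<0\}$ has intercepts $q_2p_{23}/\kappa_2(1)$ and $q_2p_{23}$. The second contains the first, so that $\R=\R(1)$, unless the network is split.

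In each non-split case we find a quadratic form $V$, comparable to $N^2$ on the quadrant, whose drift is at most
\begin{equation}\label{eq:quad}
-c(1-\rho)N+C,
\end{equation}
with $c,C$ independent of $\lambda$. Summing over time then bounds $\bar N$. Also, $\sqrt V$ has bounded increments and uniformly negative drift outside a finite set. The drift bound and steering give the exponential tail.

\subsection{One value of $p$ covers the region}
Suppose $\R=\R(p)$, and use this $p$ in every slot. If $q_1+q_2>1$, some $\theta_i(p)$ is at most $-c(1-\rho)$, and $V=W_i^2$ satisfies \eqref{eq:quad}. Otherwise both are at most $-c(1-\rho)$. Following the usual method for the quarter plane \cite{FMM}, take
\begin{equation}\label{eq:V}
V=Q_1^2/\kappa_1+2Q_1Q_2+Q_2^2/\kappa_2
\end{equation}
with $\kappa_i=\kappa_i(p)$. On each axis, $\nabla V$ is orthogonal to the corresponding vector in \eqref{eq:refl}. The drift of $V$ is therefore $2\sum_iQ_i\theta_i(p)/\kappa_i+O(1)$.

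\subsection{The case $g_1,g_2<0$}
Now $\kappa_1(p),\kappa_2(p)<1$, so $\sigma$ is a positive combination of $\theta_1(p)$ and $\theta_2(p)$. It follows that $\theta_1(1)$, $\theta_2(0)$ and $\sigma$ are all negative on $\R$. Hence they are at most $-c(1-\rho)$.

Use \eqref{eq:V} with $\kappa_1=\kappa_1(1)$ and $\kappa_2=\kappa_2(0)$, and accept exactly when $\partial_1V>\partial_2V$. This weighted backpressure rule has $p=1$ on axis 1 and $p=0$ on axis 2, so the terms \eqref{eq:refl} again drop out. Where it accepts, $\nabla V$ is a nonnegative combination of $(1,\kappa_1)$ and $(1,1)$. Elsewhere it is a nonnegative combination of $(\kappa_2,1)$ and $(1,1)$. Taking the inner product with \eqref{eq:drift} gives \eqref{eq:quad}, which proves the theorem.

\subsection{Facts about split networks}
We record what the later proofs need. In a split network $\kappa_1,\kappa_2>1$, and the hypotenuses of the two triangles cross in the open quadrant. They do so at $\lambda^*=(\alpha+\gamma p_+,\beta-\gamma p_-)$, where
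\[
0<p_-=\frac{\kappa_2-1}{\kappa_1\kappa_2-1}<p_+=\kappa_1p_-<1.
\]
Write $v=\lambda-\lambda^*$, so that $\theta_1=v_1+\kappa_1v_2$ and $\theta_2=\kappa_2v_1+v_2$. For large $C$ and then small $\eta>0$, the points $v=(u-\eta,-u)$ with $|u|\le C\eta$ form a crossing segment.

\begin{itemize}
\item[(S1)] In mode $i$, $W_i$ has drift at most $\theta_i$ at every nonzero state. Under any action, its drift is at least $\theta_i$ when $Q_i>0$. Indeed, an acceptance raises $W_1$ and lowers $W_2$.
\item[(S2)] In the interior, $p=p_-+\xi/\gamma$ gives $Q_2$ the drift $v_2+\xi$, and $p=p_+-\xi/\gamma$ gives $Q_1$ the drift $v_1+\xi$.
\item[(S3)] If $v_2\le v_1$, then $v_2\le\theta_1/(1+\kappa_1)\le\theta_2/(1+\kappa_2)$, and likewise with the indices exchanged. So on $\R$ some $v_i$ is negative, $v_2<0$ implies $\theta_1<0$, and $v_1<0$ implies $\theta_2<0$.
\end{itemize}
These facts are symmetric under exchanging the two queues and the two modes.

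\section{Proof of Theorem \ref{th:lower}}\label{sec:p2}

At $\lambda^a$ a large backlog can only be cleared along axis 1, and at $\lambda^b$ it cannot be cleared there. We show that a light tail forces descent along axis 1 to be either fast or absent. We then carry fast descent from $\lambda^a$ to $\lambda^b$ in small steps. The argument is in the spirit of Lamport's Buridan principle \cite{Lamport}.

In this section $c$ and $C$ depend only on the network and $\Gamma$, while $O(\cdot)$ may also depend on $M$ and $A$. Only the law of the arrivals depends on $\lambda$. So for $\lambda,\lambda'\in\Gamma$ and any event $E$ determined by $k$ slots,
\begin{align}
\PP_{\lambda'}(E)&\le e^{Ck}\,\PP_\lambda(E),\label{eq:cm1}\\
\PP_{\lambda'}(E)&\le e^{C|\lambda-\lambda'|^2k}\,\PP_\lambda(E)^{1/2}.\label{eq:cm2}
\end{align}
The first inequality bounds the likelihood ratio. The second is Cauchy--Schwarz.

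Suppose, for a contradiction, that for all large $t$,
\begin{equation}\label{eq:H}
\max_{\lambda\in\Gamma}\PP_\lambda(\tau>t)\le\exp(-AM^4t/\log^2t).
\end{equation}
Let $m$ be a large integer, and put
\[
x=(m,0),\quad s=\frac{AM^4}{10\log^2m},\quad K=m^{1/(M^2+2)}.
\]

\subsection{Long returns to $x$ are unlikely}
Start at $x$ with memory state $y$. Let $G^\lambda_k(y,z)$ be the probability of being at $x$ with memory state $z$ after $k$ slots, without having emptied. Define the \emph{cost} of $(y,z)$ as
\[
-\log\max_{0\le k\le2m^2}G^{\lambda^a}_k(y,z),
\]
and its \emph{duration} as a maximizing $k$.

Fewer than $M^2$ pairs have nonzero cost. So there is $X=K^j$, with $1\le j\le M^2$, such that no cost lies in $(X,KX]$. Note that $KX\le m/K$. Draw an edge $y\to z$ whenever the cost is at most $X$.

By steering, some memory state $z_0$ is held at $x$ at time $m<\tau$ with $\PP_{\lambda^a}$-probability at least $e^{-Cm}/M$. Let $\mathcal Z$ be a strongly connected component of the graph that is reachable from $z_0$ and has no outgoing edge. For each $z\in\mathcal Z$, the state $(x,z)$ is reached before $\tau$, at a fixed time $O(m^2)$, with $\PP_{\lambda^a}$-probability at least $e^{-O(m)}$. By \eqref{eq:cm1}, this probability is at least $e^{-O(m^2)}$ for every $\lambda\in\Gamma$.

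Repeating a loop at $(x,z)$ keeps the network busy. Thus \eqref{eq:H} at $t=m^3$ gives
\[
e^{-O(m^2)}\,G^\lambda_k(z,z)^{\lceil m^3/k\rceil}\le e^{-10sm^3/9}.
\]
For large $m$ it follows that
\begin{equation}\label{eq:loop}
G^\lambda_k(z,z)\le e^{-sk}\quad(z\in\mathcal Z,\ k\le m^{5/2},\ \lambda\in\Gamma).
\end{equation}

Each edge within $\mathcal Z$ lies on a cycle of at most $M$ edges, whose total cost is at most $MX$. By \eqref{eq:loop}, its duration is at most $MX/s$. Using \eqref{eq:cm1}, for any $y,z\in\mathcal Z$ we therefore find $k'=O(X/s)$ with $G^\lambda_{k'}(z,y)\ge e^{-O(X/s)}$ for all $\lambda\in\Gamma$. Closing a loop in this way gives
\begin{equation}\label{eq:in}
G^\lambda_k(y,z)\le e^{O(X/s)-sk}\quad(y,z\in\mathcal Z,\ k\le2m^2).
\end{equation}
For $y\in\mathcal Z$, $z\notin\mathcal Z$ and $k\le2m^2$, the choice of $X$ and \eqref{eq:cm1} give
\begin{equation}\label{eq:out}
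G^{\lambda^a}_k(y,z)\le e^{-KX},\qquad G^\lambda_k(y,z)\le e^{Ck-KX}.
\end{equation}

From now on, $\PP'_\lambda$ denotes the law started at $x$ with a fixed memory state in $\mathcal Z$. Put $u_0=\lfloor K^{2/3}X\rfloor<m$. Call an integer $u$ \emph{admissible} if $K^{1/3}X\le u\le u_0$. For such $u$, both $X/s$ and $\log m$ are $o(su)$, and $u=o(KX)$.

Let $H_\lambda=m^2$ for $\lambda=\lambda^a$, and $H_\lambda=u_0$ otherwise. Summing \eqref{eq:in} and \eqref{eq:out} gives, for admissible $u$,
\begin{equation}\label{eq:ret}
\PP'_\lambda\big(\exists k\in[u,2H_\lambda]:Q(k)=x,\ k<\tau\big)\le e^{-su/2}.
\end{equation}

\subsection{Descent is either fast or absent}
Let $T\le\tau$ be the first time at which $Q_2=0$ and $Q_1<m$. We claim that there is $c_1>0$, independent of $M$ and $A$, such that for large $m$, admissible $u$ and all $\lambda\in\Gamma$,
\begin{equation}\label{eq:gap}
\PP'_\lambda(u<T\le H_\lambda)\le e^{-c_1su}.
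\end{equation}

Put $\ell=\lceil csu\rceil$, with $c$ so small that steering $\ell$ steps has probability at least $e^{-su/4}$. If $u<T\le H_\lambda$ and $Q_1(T)\ge m-\ell$, steering back to $x$ produces the event in \eqref{eq:ret}. So this case has probability at most $e^{-su/4}$.

If instead $Q_1(T)<m-\ell$, then $N$ has fallen by at least $\ell$ over a run of slots that all begin with $Q_2>0$. We show that such a run, ending by time $H_\lambda$, has probability at most $Cm^2e^{-c\ell}$. This will prove \eqref{eq:gap}.

For $\lambda\ne\lambda^a$ we have $H_\lambda<m$, so $Q_1>0$ throughout the run. Then $N$ has drift $\sigma\ge c$. Apply the drift bound to $-N$ and sum over the starting time of the run.

For $\lambda=\lambda^a$, take a small constant $\xi>0$ and replace $N$ by
\[
Y=N+(\kappa_2-1)\,\frac{1-e^{-\xi Q_1}}{1-e^{-\xi}}.
\]
The difference $Y-N$ is bounded. On axis 2, the increment of $Y$ equals that of $W_2$. In the interior it is $(1-w)\Delta N+w\Delta W_2+O(\xi)$, where $w=e^{-\xi Q_1}$. By (S1), $Y$ has drift at least $\min(\sigma,\theta_2)-C\xi>0$ whenever $Q_2>0$. The same bound follows.

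\subsection{Moving along $\Gamma$}
The starting state of $\PP'$ is reached with $\PP_{\lambda^a}$-probability at least $e^{-O(m)}$. So \eqref{eq:H} gives $\PP'_{\lambda^a}(\tau>m^2)\le e^{O(m)-sm^2}$. Together with \eqref{eq:gap}, this shows that
\begin{equation}\label{eq:ind}
\PP'_\lambda(T>u)\le2e^{-c_1su}
\end{equation}
holds for $\lambda=\lambda^a$ and $u=u_0$.

Suppose \eqref{eq:ind} holds for $(\lambda,u)$, and let $\lambda'\in\Gamma$ satisfy $|\lambda'-\lambda|\le c\sqrt s$ with $c$ small. By \eqref{eq:cm2},
\[
\PP'_{\lambda'}(T>u)\le\sqrt2\,e^{-c_1su/4}.
\]
Adding \eqref{eq:gap} shows that \eqref{eq:ind} holds for $(\lambda',\lfloor u/5\rfloor)$, provided $u$ and $\lfloor u/5\rfloor$ are admissible.

We reach $\lambda^b$ in $J\le1+C\log m/(M^2\sqrt A)$ such steps. Since $\log K\ge\log m/(3M^2)$, a large $A$, independent of $M$, ensures that $6^J\le K^{1/4}$ for large $m$. All values of $u$ are then admissible. We conclude that $\PP'_{\lambda^b}(T>u_0)\to0$ as $m\to\infty$.

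At $\lambda^b$, however, $W_1$ has drift at least $\theta_1>0$ during the first $u_0$ slots, because $Q_1>0$ there. Also $W_1(T)<W_1(0)$. Steer a fixed number of steps outward along axis 1 and apply the drift bound. This gives $\PP'_{\lambda^b}(T>u_0)\ge c$, a contradiction. Hence \eqref{eq:H} fails for infinitely many $t$.

Finally, suppose $\tau$ had an exponential tail at every $\lambda\in\Gamma$. By \eqref{eq:cm2}, each point would have a neighborhood with a common exponential bound. Compactness of $\Gamma$ would then give \eqref{eq:H}. This proves the last assertion.

\section{Proof of Theorem \ref{th:upper}}\label{sec:p3}

The controller occasionally tests whether it should change mode, using $N$ as a clock and one queue as a counter. The tests grow geometrically in length, and each is slightly easier to pass than the one before. At every $\lambda\in\Gamma$, it is therefore unlikely to pass a long test and then fail the next.

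\subsection{The controller}
By (S3) and compactness, there is $\eta>0$ such that each $\lambda\in\Gamma$ satisfies
\begin{equation}\label{eq:cases}
\theta_1\le-\eta,\quad v_2\le-2\eta,\quad\text{and}\quad(\theta_2\le-\eta\ \text{ or }\ v_1\ge\eta),
\end{equation}
or the same conditions with the indices exchanged. We also take $\eta\le\gamma\min(1-p_-,p_+)$.

In mode 1 let $y=Q_2$ and $v_y=v_2$. In mode 2 let $y=Q_1$ and $v_y=v_1$. On $\Gamma$ we have $\alpha<\lambda_1<\alpha+\gamma$ and $\beta-\gamma<\lambda_2<\beta$. So the mode's own action gives $y$ drift at most $-c$ when $y>0$. The opposite action gives it drift at least $c$ when the other queue is nonempty.

In an \emph{ordinary} slot the controller uses the action of its mode. When $y=0<N$ and no trial is in progress, it sets $J=\lceil\log_2N\rceil+1$ and starts a \emph{trial} with probability $\zeta/J^2$. The constant $\zeta\le1/2$ is chosen below. A trial runs through stages $j=1,2,\dots$. With $h_j=8^j$, stage $j$ has two parts.

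\begin{itemize}
\item \emph{Climb.} Use the opposite action until $y\ge h_j$. If $j\ge2$ and $y$ first falls to $h_{j-1}/2$, abort the trial.
\item \emph{Test.} Use the probability in (S2) that gives $y$ the drift $d_j=v_y+\eta j/J$. Stop when $y\notin(h_j/2,2h_j)$, or when $\lfloor N/h_j\rfloor$ differs by two from its value at the start of the test. If $y\ge h_j$ at that time, the stage is \emph{passed}. Otherwise abort.
\end{itemize}

One rule overrides these. As soon as $y\ge N/2$ or $N\notin(2^{J-3},2^J)$, the trial ends and the mode \emph{switches}. After an abort, the mode is unchanged.

Tests take place in the interior and have $j\le J$. A trial that starts at backlog $n$ and ends in a switch lasts at least $n/16$ slots.

The current $Q$ determines each of $J$, $j$ and the initial value of $\lfloor N/h_j\rfloor$ to within three. The controller thus needs to store only their residues modulo seven, the mode, and the part of the stage. Its memory is finite.

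\subsection{A single trial}
Let $U$ be the length of a trial started at backlog $n$. We claim the following, uniformly on $\Gamma$.
\begin{itemize}
\item[(T1)] $\PP(U>u,\text{ abort})\le Ce^{-cu/J^2}$.
\item[(T2)] $\PP(U>u)\le Ce^{-cu}$ for $u\ge Cn$. If $v_y\le-2\eta$, this holds for all $u$.
\item[(T3)] If $v_y\ge\eta$, then $\PP(U>u,\text{ abort})\le Ce^{-cu}$ and $\PP(\text{switch})\ge c$.
\end{itemize}

During a climb $y$ has drift at least $c$, and during a test $N$ does. Each can rise by at most $Ch_j$ in its part of stage $j$. By the drift bound, the total length $U_j$ of the first $j$ stages satisfies $\E e^{cU_j}\le e^{Ch_j}$. So, outside an event of probability $Ce^{-cu}$, a trial with $U>u$ passes every stage with $h_j\le cu$. No stage with $h_j>2^J$ is passed, which gives the first part of (T2).

The climb of stage $j$ aborts with probability at most $e^{-ch_j}$. A completed test starts with $y\in\{h_j,h_j+1\}$ and lasts at least $h_j/4$ slots. By the drift bound, its outcome disagrees with the sign of $d_j$ with probability at most $Ce^{-cd_j^2h_j}$. If $v_y\le-2\eta$, every $d_j$ is at most $-\eta$, and the rest of (T2) follows.

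An abort at stage $j\ge2$ requires passing stage $j-1$. Since $d_j-d_{j-1}=\eta/J$, either $d_{j-1}\le-\eta/(2J)$ or $d_j\ge\eta/(2J)$. In both cases an abort at stage $j$ has probability at most $Ce^{-ch_j/J^2}$. Summing over $h_j>cu$ gives (T1) for $u\ge J^2$. For smaller $u$ it is trivial.

If $v_y\ge\eta$, every $d_j$ is at least $\eta$. Stage $j$ then aborts with conditional probability at most $Ce^{-ch_j}$. By steering $y$ upward, this probability is also at most $1-e^{-Ch_j}$. These two bounds give (T3).

\subsection{The busy period}
By symmetry, assume \eqref{eq:cases}. Stop all processes at $\tau$. Fix a large $t$ and put $s=c_0/\log^2t$, where the constant $c_0$ is taken small enough at each use.

In a mode $i$ with $\theta_i\le-\eta$, consider
\[
\Phi(k)=\exp\big(s[W_i(k)+\eta k/2]\big).
\]
An ordinary slot multiplies $\Phi$ by at most $1-\eta s/4$ in expectation. An interruption of $U$ slots multiplies it by at most $e^{CsU}$. Suppose interruptions start with probability at most $\zeta/J^2$ and satisfy
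\begin{equation}\label{eq:int}
\zeta J^{-2}\,\E\big[e^{Cs\min(U,t)}-1\big]\le\eta s/8.
\end{equation}
Treat each interruption as one step. Then $\Phi$, stopped at time $t$, is a supermartingale. From backlog $n$, this regime lasts $t$ slots with probability at most $e^{s(Cn-\eta t/2)}$.

\emph{A stay in mode 2.} Let $U'$ be the length of a stay in mode 2 that begins at backlog $n$. We show that
\begin{equation}\label{eq:stay}
\PP(U'>t)\le Ce^{-ct/\log^2t}\qquad(t\ge Cn).
\end{equation}
A trial started by time $ct$ begins at backlog at most $n+2ct$, so (T2) controls its length. It therefore suffices to prove \eqref{eq:stay} for the time until the switching trial starts or the network empties. Up to time $t$ we have $J\le C\log t$.

Suppose $\theta_2\le-\eta$. Treat aborted trials as interruptions, and set $\Phi=0$ after a switching trial. By (T1),
\[
\E[e^{CsU}-1;\text{ abort}]\le C'sJ^2.
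\]
We fix $\zeta$ so small that \eqref{eq:int} holds. Then \eqref{eq:stay} follows.

Suppose instead that $v_1\ge\eta$. Consider the times outside trials at which $Q_1=0$. The first occurs by time $t/2$, except with probability $Ce^{-ct}$. Until the switching trial, the gaps between these times have uniformly exponential tails, by (T3) and the drift bound. So there are at least $ct$ of them by time $t$, again except with probability $Ce^{-ct}$, unless the stay ends or its last trial starts first. Each starts a switching trial with conditional probability at least $c/\log^2t$. This proves \eqref{eq:stay}.

\emph{Mode 1.} Now let an interruption consist of a trial together with the stay in mode 2 that may follow it. The trial has an exponential tail by (T2). If it switches after $k$ slots, it started at backlog at most $16k$, so the stay begins at backlog at most $18k$. By \eqref{eq:stay}, the length $U$ of the interruption satisfies
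\begin{equation}\label{eq:tail}
\PP(U>u)\le Ce^{-cu/\log^2u}\qquad(u\ge2),
\end{equation}
uniformly in the starting state. Summation by parts bounds the expectation in \eqref{eq:int} by $C's$. Hence \eqref{eq:int} holds whenever $N$ exceeds a constant $N_0$.

Consider the times at which the mode is 1, no trial is in progress, and $N\le N_0$. These times cut $[0,\tau]$ into pieces. We have shown that the length $U$ of each piece satisfies \eqref{eq:tail}, conditionally on the past, so $\E e^{s\min(U,t)}\le1+Cs$. By steering to the origin, the number of pieces has a geometric tail. For $\epsilon>0$, therefore,
\[
\PP(\tau>t)\le Ce^{-c\epsilon t}+e^{-st}(1+Cs)^{\epsilon t}.
\]
A small constant $\epsilon$ completes the proof.

\section{Proof of Theorem \ref{th:whole}}\label{sec:p4}

\subsection{No memory}
Put $d=\gamma\min(p_-,1-p_+)<1/2$ and $L=10/d$. For large $N$, use
\[
p=\begin{cases}
0,&Q_2\le\sqrt{\log N},\\
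p_-+1/\log N,&\sqrt{\log N}<Q_2\le\sqrt N,\\
1,&Q_1\le\sqrt{\log N},\\
p_+-1/\log N,&\sqrt{\log N}<Q_1\le\sqrt N,\\
\lfloor\log_LN\rfloor\bmod2,&\text{otherwise}.
\end{cases}
\]
On the finite set where this is not a well-defined probability, use $p=0$. \emph{Strip 1} is $\{Q_2\le\sqrt N\}$ and \emph{strip 2} is $\{Q_1\le\sqrt N\}$.

Fix $\lambda\in\R$, on which constants may now depend. If $\sigma<0$, then $N$ has drift at most $\sigma$ at every nonzero state, and we are done. So let $\sigma\ge0$. Call axis 1 \emph{attracting} if $v_2<0$, and axis 2 attracting if $v_1<0$. By (S3), an attracting axis $i$ has $\theta_i<0$, and by symmetry we may assume that axis 1 is attracting.

Start from any state with $N=n$. Stop at the first time $T$ at which $N\le n/2$, or $N\ge L^4n$, or $n^3$ slots have passed. We show that $N(T)\le n/2$ with high probability (w.h.p.), meaning with probability tending to one as $n\to\infty$, uniformly in the starting state. Then
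\[
\E[N(T)^3+T/2]\le n^3
\]
for large $n$. Iterating gives a finite mean time to reach a finite set, and steering gives $\E\tau<\infty$.

\emph{1) An attracting axis clears the backlog.} Suppose the process is on axis 1 with backlog $n_1\le L^3n$. In strip 1, $Q_2$ has drift at most $-c$ when it is positive. So $Q_2$ has a uniformly exponential tail until the strip is left. Over $O(n)$ slots, w.h.p.\ the process stays in the strip and accepts only $o(n)$ packets. By Azuma's inequality, the value of $W_1$ after $k$ slots is then $n_1+\theta_1k+o(n)$. Thus $N$ falls to $n/2$ within $O(n)$ slots, without reaching $L^4n$. The same holds for axis 2 if it is attracting.

\emph{2) A non-attracting axis is abandoned.} Suppose $v_1\ge0$, and put $h=2\sqrt{\log n}$. In strip 2, $Q_1$ has drift at least $c/\log n$ when $Q_1>h$. From any state, steering brings $Q_1$ above $h+1$ with probability at least $e^{-Ch}$. By the drift bound, $Q_1$ then reaches $n^{1/4}$ within $n^{1/3}$ slots with probability at least $c/\log n$.

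Each such attempt succeeds with probability $n^{-o(1)}$, so w.h.p.\ one succeeds by time $\sqrt n$. A later fall to $h$ has probability at most $n^3\exp(-cn^{1/4}/\log n)$. Hence w.h.p.\ $Q_1>h$ from time $\sqrt n$ until $T$.

\emph{3) Some axis is reached.} By the first two steps, it remains to show the following. After time $\sqrt n$, w.h.p.\ the process reaches an axis or backlog $n/2$ within $O(n^{5/2})$ slots, and before $N$ exceeds $L^3n$. All statements below apply until an axis is hit.

Choose an even $j$ with $n\le L^j<L^2n$, and put $n_2=2L^j$. In the interior $N$ is a nondegenerate random walk, so w.h.p.\ it leaves $(n/2,n_2)$ within $n^{5/2}$ slots. Suppose it leaves at the top, and consider the next $2n_2/d$ slots. Since $N$ rises by at most two per slot, it stays below $L^{j+1}$. Since $\sigma\ge0$, w.h.p.\ it stays above $L^j$. Outside the strips, therefore, $p=0$ and $Q_2$ has drift at most $-d$.

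Before it enters strip 1, the process spends only $o(n)$ of these slots in strip 2, w.h.p. There are two cases.
\begin{itemize}
\item If $v_1\ge0$, Step 2 and \eqref{eq:drift} show that $Q_1$ has drift at least $c/\log n$ outside strip 1. So w.h.p.\ strip 2 is not visited after the first $n^{2/3}$ slots.
\item If $v_1<0$, then $Q_1$ has drift at most $-c$ in strip 2. Over $C\sqrt n$ slots, the width of the strip changes by $O(1)$. Steering a fixed number of steps and applying the drift bound, we see that from any state of the strip, axis 2 is hit within $C\sqrt n$ slots with probability at least $c$. The expected time spent in the strip is thus $O(\sqrt n)$.
\end{itemize}
It follows that w.h.p.\ the process enters strip 1 within $3n_2/(2d)$ slots. In and near that strip, $Q_2$ has drift at most $-c$. So w.h.p.\ axis 1 is hit within $n^{2/3}$ further slots. This proves (a).

\subsection{Two bits}
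Let $\kappa=\max(\kappa_1,\kappa_2)$, redefine $L=2\kappa$, and put $k(N)=\min\{k\in\mathbb Z_{\ge0}:N\le L^k\}$. The controller holds a mode and an integer $k$, initially zero. After each slot it does the following.
\begin{itemize}
\item If $N>L^{k+1}$, it switches mode. Otherwise it switches with probability $L^{-2k}$.
\item After a switch, it sets $k$ to $k(N)$. Otherwise it sets $k$ to $\min(k,k(N))$.
\end{itemize}
These rules keep $k(N)-k\in\{0,1\}$, so four memory states suffice.

Write $\ell=L^k$. At the start of a slot, $N\le L\ell$ and $\ell\le L(N+1)$. At its end, both the backlog and the new value of $\ell$ are at most $L^2\ell$.

Given $\lambda\in\R$, choose $i$ with $\theta_i\le-c(1-\rho)$. Put $B=2\kappa^3L^6$ and
\[
f_\ell(w)=w^3+BL^6\big((w-\kappa\ell)^+\big)^3.
\]
Let $V=f_\ell(W_i)$ in mode $i$, and $V=B\ell^3$ in the other mode. Since $N\le W_i\le\kappa N$, the second term of $f_\ell$ vanishes whenever $k=k(N)$.

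In the other mode, $V$ does not increase without a switch. A switch has probability at least $\ell^{-2}$, and it lowers $V$ to at most $(\kappa L^2\ell)^3=B\ell^3/2$. So the drift of $V$ is at most $-B\ell/2\le-N$.

In mode $i$, let $W'$ be the next value of $W_i$. Without a switch, the next value of $V$ is at most $f_\ell(W')$. The same is true after a forced switch, because then $W'>L\ell$ and $f_\ell(W')\ge BL^6\ell^3$. Random switches add at most $BL^6\ell$ in expectation. Now $f_\ell'(w)\ge3w^2$, $f_\ell'(0)=0$, and $f_\ell''\le C\ell$ on the relevant range. By (S1) and Taylor's formula, the drift of $V$ is at most
\[
-c(1-\rho)N^2+C(N+1)\le-N+C'/(1-\rho).
\]
The constants do not depend on $\lambda$. Summing over time bounds $\bar N$, and Foster's criterion with steering gives stability. This proves (b).

\subsection{Unbounded counters}
We use hysteresis switching, a standard device in adaptive control \cite{MMG}. Let $\hat\theta_i$ be $\theta_i$ evaluated at the empirical arrival rates of the current busy period. The controller leaves mode $i$ exactly when $\hat\theta_{3-i}<2\hat\theta_i$.

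Fix $\lambda\in\R$, and define $\eta>0$ by $\min_i\theta_i=-10\eta$. Suppose both estimates are within $\eta$ of the truth. Then a minimizing mode is never left, and a mode with $\theta_i>-3\eta$ is left at once.

Fix $\epsilon>0$. By the Hoeffding and Azuma inequalities, two things hold outside an event whose probability is exponentially small in $t$. The estimates are within $\eta$ of the truth from time $\epsilon t$ until $\tau$. Also, the martingale parts of $W_1$ and $W_2$ stay within $\epsilon t$ of zero up to time $t$.

After time $\epsilon t+1$ there are then at most two stays, each in a mode with $\theta_i\le-3\eta$. The first begins with backlog $O(\epsilon t)$. By (S1), each lasts at most $C\epsilon t$ slots before it ends or the network empties, where $C$ does not depend on $\epsilon$. For small $\epsilon$ this gives $\tau\le t$, which proves (c).

\section{Numerical Results}\label{sec:num}

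We evaluate the conditions on the channel used in \cite{Pappas}, namely $p_{13}=0.5$, $p_{12}=0.9$ and $p_{23}=0.8$. With the access probabilities chosen there, $q_1=0.2$ and $q_2=0.3$, both $g_i$ are negative. The weighted backpressure rule of Section~\ref{sec:p1} then serves all of $\R$, including the part for which \cite{Pappas} uses an acceptance probability that varies with $\lambda_1$.

With $q_1=q_2=0.7$ the network is split. To three decimals,
\[
\R=\{\lambda_1+1.458\lambda_2<0.35\}\cup\{2.439\lambda_1+\lambda_2<0.56\},
\]
with $\lambda^*=(0.183,0.115)$, $p_-=0.563$ and $p_+=0.821$. The segment from $(0.195,0.090)$ to $(0.140,0.145)$ is a crossing segment, and the load on it stays below $0.96$. Every finite-memory controller fails to give an exponential tail at some point of this segment.

\section{Conclusion}\label{sec:conc}

A flow controller that sees both queues can stabilize the whole region of partial relay cooperation without knowing the arrival rates and without memory. With finite memory, it can keep exponentially tailed busy periods throughout the region exactly when the network is not split. On crossing segments of a split network, the best guaranteed tail exponent has order $t/\log^2t$.

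The matching upper bound is proved only on crossing segments, and we do not know the best tail that one finite-memory controller can give on all of $\R$. We also leave open whether the factor $M^4$ is sharp, and whether mean backlog $O(1/(1-\rho))$ is possible in a split network with fewer than four memory states.

\end{document}
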